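# IDENTIFIABLE BUT INTRACTABLE: SHARP LIMITS ON REPAIRING WRONG ADDITION RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wrong rule table may have a unique minimum-edit repair, but can that repair be found, and can its uniqueness be checked? For full-support addition on $n$ concepts, uniqueness is known to survive $n-2$ wrong cells. Beyond that radius it depends on an edit margin $\Delta$. We determine how far efficient computation extends this guarantee against $t$ adversarial errors. Recovering an identifiable repair and certifying identifiability take polynomial time for $t=O(n\log n/\log\log n)$. This order is optimal under the Exponential Time Hypothesis (in its randomized form for recovery). With more errors, the margin decides. For $n^{1+\varepsilon}\le t=o(n^2)$, and assuming $\mathrm{NP}\ne\mathrm{RP}$, recovery becomes tractable at margin $\min\{(t/n)^2,n/2\}$ and certification at margin $\min\{(t/n)^2,n\}$. The quadratic term is tight up to an arbitrarily small power of $n$, and the constants $1/2$ and $1$ are exact. The recovery lower bounds apply, even with noiseless perception, to every efficient learner that treats concept names symmetrically.

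## 1 INTRODUCTION

A neuro-symbolic model predicts by applying supplied rules to learned concepts. When the rules are wrong, the data can be explained by editing the rules, by renaming the concepts, or by a mixture of the two. Anonymous (2027) selects the explanation with the fewest edits. For addition, that work proves that the intended program wins whenever at most $n-2$ cells are wrong. For more corrupted tables, it uses a constraint solver to compute the margin $\Delta$ by which the intended repair beats its best competitor. How far can this approach be pushed?

Two questions remain open there. *Certification*: when can a positive margin be verified efficiently? No scaling guarantee is given for the solver. *Recovery*: does a large margin make the repair easier to find? The experiments show weak associations, and no theorem separates identifiability from recovery.

We answer both questions in the worst case, through three results.

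1. **The tractable radius.** The repair and its exact margin can be computed in time $2^{O(k\log k)}n^{O(1)}$ when $t\le kn$. Under the Exponential Time Hypothesis (ETH), randomized for recovery, this exponent is optimal. The radius $n-2$ therefore extends algorithmically by a factor $\Theta(\log n/\log\log n)$, and no further.
2. **The margin needed for recovery.** For $k\le n/20$, any margin above $\min\{5k^2,\,n/2+3k\}$ permits polynomial-time recovery. For $k\ge n^\varepsilon$, margin $\min\{k^2/n^\varepsilon,\,(1/2-\varepsilon)n\}$ does not, unless $\mathrm{NP}=\mathrm{RP}$.
3. **A higher threshold for certification.** The same law holds with $n$ in place of $n/2$. Between the two thresholds the repair is easy to find, but certifying it is coNP-hard even when the intended program is supplied.

## 2 RELATED WORK

Reasoning shortcuts preserve labels while changing the meaning of concepts (Marconato et al., 2023). Takemura et al. (2026) prove that shortcut-freeness is coNP-complete and that choosing a minimum set of pinning constraints is NP-hard. Xu (2026) proves hardness for symmetries of rules given as circuits. These results allow arbitrary rules as input. Our intended program is always addition, its table is explicit, and only a vanishing fraction of the table is wrong.

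Repair is also a dense constraint satisfaction problem. Exact optimization is NP-hard for the related Gale–Berlekamp game (Roth & Viswanathan, 2008). Karpinski & Schudy (2009) give approximation schemes for dense fragile constraints over constant alphabets, and we borrow their idea of fixing clear-cut variables by voting. Voting from a pivot appears in Méot et al. (2021). Chae et al. (2026) use lists of nearly correct assignments and hide hard instances among auxiliary variables. Our alphabet grows with $n$, assignments must be permutations, and we seek exact thresholds in the margin. The general question of whether a pronounced optimum is easier to find was raised by Bilu & Linial (2012).

The ETH reduction adapts the grouping and coloring method of Cygan et al. (2017), who exclude $2^{o(n\log n)}$ time for subgraph isomorphism and general quadratic assignment. It also uses the idea of hashing a solution into a permutation (Lokshtanov et al., 2011). Our reduction must additionally use one sum constraint per cell, corrupt few rows and columns, and preserve uniqueness.

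## 3 PROBLEM FORMULATION

Let $\mathcal V=\{0,\dots,n-1\}$, and let $K:\mathcal V^2\to\{0,\dots,2n-2\}$ be the supplied table. With full support and separate slot maps, the zero-loss tables for addition are exactly
$$T_{p,q}(a,b)=p(a)+q(b),$$
where $p,q$ are permutations of $\mathcal V$ (Anonymous, 2027, Lemma 4). For arbitrary maps $f,g:\mathcal V\to\mathbb Z$, define the *score*
$$S(f,g)=|\{(a,b):K(a,b)=f(a)+g(b)\}|.$$
The *cost* is $n^2-S(f,g)$. An intended permutation pair $(p^\star,q^\star)$ has cost $t$ and margin
$$\Delta=S(p^\star,q^\star)-\max_{(p,q)\ne(p^\star,q^\star)}S(p,q).$$
The maximum ranges over the other permutation pairs, which we call *competitors*.

For an integer $k\ge2$ and $\delta>0$, we study two problems.

- $\mathrm{Recover}(k,\delta)$: given $K$, and the promise that some pair has $t\le kn$ and $\Delta\ge\delta$, output that pair.
- $\mathrm{Certify}(k,\delta)$: given $K$ and a reference pair with $t\le kn$, accept if $\Delta\ge\delta$ and reject if $\Delta\le0$.

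Taking $\delta=1$ asks only for identifiability. In certification, renaming rows and columns makes the reference table $a+b$, as in the source paper. In recovery the naming is unknown, which rules out simply printing the addition table.

ETH states that, for some $c>0$, 3-SAT on $N$ variables has no $O(2^{cN})$-time algorithm. Randomized ETH also excludes bounded-error algorithms.

## 4 WHAT EFFICIENT REPAIR CAN ACHIEVE

**Theorem 1 (Tight tractable radius).**

*(a) If $t\le kn$, the exact margin of a reference pair and a minimum-cost pair can be computed in time $2^{O(k\log k)}n^{O(1)}$. The latter needs no reference. This time is polynomial for $k=O(\log n/\log\log n)$.*

*(b) Under ETH, $\mathrm{Certify}(k,1)$ has no $2^{o(k\log k)}n^{O(1)}$-time algorithm, and no polynomial-time algorithm for any function $k(n)=\omega(\log n/\log\log n)$. Under randomized ETH, both statements hold for randomized algorithms for $\mathrm{Recover}(k,1)$.*

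One nearly clean row determines almost all column values. An exchange argument then settles all but $O(k)$ rows, which can be searched exhaustively. The lower bound stores a formula with $\Theta(k\log k)$ variables in the order of $O(k)$ rows and columns.

**Theorem 2 (Margin thresholds).**

*(a) Let $k\le n/20$. Then $\mathrm{Recover}(k,\delta)$ is solvable in polynomial time if*
$$\delta>\min\{5k^2,\ n/2+3k\},$$
*and $\mathrm{Certify}(k,\delta)$ is solvable in polynomial time if*
$$\delta>\min\{5k^2,\ n+3k\}.$$

*(b) Fix $\varepsilon\in(0,1/2)$ and a polynomial-time computable function $k(n)\ge n^\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial-time algorithm for $\mathrm{Recover}(k,\delta)$ with*
$$\delta=\min\{k^2/n^\varepsilon,\ (1/2-\varepsilon)n\}.$$

*(c) For the same $\varepsilon$ and $k$, the problem $\mathrm{Certify}(k,\delta)$ is coNP-hard under polynomial-time many-one reductions with*
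$$\delta=\min\{k^2/n^\varepsilon,\ (1-\varepsilon)n\}.$$

The term $k^2$ counts cells whose row and column are both uncertain. The constant $1/2$ arises because an ambiguous row divides its $n$ cells between two meanings.

Certification has a further obstacle, because adding $s$ to one slot and subtracting it from the other preserves every sum. We hide a hard instance at a large shift from the reference. Every nearby shift loses about half a row and half a column, so the margin can stay close to $n$.

For example, take $k=\lceil n^{2/3}\rceil$ and $\delta=3n/4$. Recovery is polynomial and certification is coNP-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, these tables do not all have short, efficiently checkable proofs of identifiability, whichever solver is used.

To transfer the lower bounds to learning, give a learner $K$ and examples consisting of one-hot images of uniform digits $u,v$ with label $u+v$. Call the learner *name-blind* if permuting the rows and columns of $K$ permutes the distribution of its output table in the same way. Gradient training of a table initialized at $K$ has this symmetry when each encoder's output units are initialized exchangeably and the objective and optimizer treat them alike.

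**Corollary 3 (Identifiability without recovery).** *Take $k$, $\delta$ and the complexity assumption from either polynomial-time recovery lower bound above. No polynomial-time name-blind learner outputs the table $a+b$ with probability at least $2/3$ on every $K$ for which that table has $t\le kn$ and $\Delta\ge\delta$.*

Appendix A proves all three statements.

## 5 LIMITATIONS AND CONCLUSION

The results concern two-slot addition with full support and unweighted edits. The lower bounds are conditional, asymptotic and worst-case. They do not explain the failures observed on particular ten-digit SVHN tables. The quadratic threshold is located only up to a factor $n^\varepsilon$, and the linear thresholds match only when $t=o(n^2)$.

Within this scope, identifiability alone supports efficient repair up to order $n\log n/\log\log n$ errors. For polynomially more errors, the margin determines whether repair is tractable, and finding a repair can require only half the margin needed to certify it.

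## REFERENCES

Anonymous. Wrong rules, right predictions: Concept remapping and repair in neuro-symbolic models. Submission to ICLR, 2027.

Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.

C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.*, 2008.

Y. Chae, C. Fan, D. Lee, and E. Lee. Min-CSPs on complete instances III. arXiv:2611.13635, 2026.

M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM*, 2017.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

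M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SODA*, 2011.

E. Marconato, S. Teso, A. Vergari, and A. Passerini. Not all neuro-symbolic concepts are created equal. *NeurIPS*, 2023.

A. Méot, A. de Mesmay, M. Mühlenthaler, and A. Newman. Voting algorithms for unique games on complete graphs. arXiv:2110.11851, 2021.

R. Roth and K. Viswanathan. On the hardness of decoding the Gale–Berlekamp code. *IEEE Trans. Inf. Theory*, 2008.

A. Takemura, K. Inoue, and M. Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377, 2026.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

X. Xu. Reasoning shortcuts and value symmetries. arXiv:2608.10420, 2026.

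## A PROOFS

### A.1 Anchors and exact repair

For $g:\mathcal V\to\mathbb Z$, put $w_g(a,u)=|\{b:K(a,b)=u+g(b)\}|$. Then
$$w_g(a,u)+w_g(a,u')\le n\qquad(u\ne u').\tag{1}$$
Since $S(p,g)=\sum_a w_g(a,p(a))$, linear assignment finds a *best response* $p$ to $g$ in polynomial time. It also finds the best response other than a given permutation, by trying each differing value of one row. The same holds with rows and columns exchanged.

The *anchors* are the $n^2$ maps $b\mapsto K(a,b)-u$ with $a,u\in\mathcal V$. If $(p,q)$ costs at most $kn$, some row $a$ has at most $k$ errors. The anchor $g$ given by this row and $u=p(a)$ differs from $q$ on at most $k$ columns. Hence, entrywise,
$$|w_g-w_q|\le k.\tag{2}$$

*Proof of Theorem 1(a).* Put $\ell=k+2$ and fix a constraint $p(a_1)=u_1$. We find a cheapest pair $(p,q)$ obeying it, provided that this pair costs at most $\ell n$.

This suffices. Trying every constraint gives a global optimum. Swapping two rows of a reference gives a competitor of cost at most $t+2n\le\ell n$. So trying every row or column constraint that the reference violates gives its margin.

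If $\ell>n/20$, enumerate all $n!\le(20\ell)!$ choices of $p$ and take best responses. Otherwise, let $g$ be an anchor satisfying (2) with $\ell$ in place of $k$, and let $f(a)\in\mathcal V$ maximize $w_g(a,\cdot)$. Call row $a$ *settled* if

- $w_g(a,f(a))\ge0.85n$;
- no other row has the same value of $f$;
- $a\ne a_1$ and $f(a)\ne u_1$.

All but at most $10\ell$ rows have $w_q(a,p(a))\ge0.9n$. By (1) and (2), these rows meet the first condition and have the distinct values $f(a)=p(a)$. Each remaining row collides with at most one of them. Counting $a_1$, at most $20\ell+1$ rows are unsettled.

Suppose a settled row has $p(a)\ne f(a)$, and let $a'=p^{-1}(f(a))$. Neither row is $a_1$. We have $w_q(a,f(a))\ge0.8n$, and so $w_q(a,p(a))\le0.2n$. Since $f(a')\ne f(a)$, we also have $w_g(a',f(a))\le n/2$, and so $w_q(a',f(a))\le0.55n$. Swapping the two values gains at least $0.05n$, contradicting optimality.

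Thus $p=f$ on settled rows. For each anchor with at most $20\ell+1$ unsettled rows, enumerate the at most $(20\ell+1)!$ completions and take best responses. ∎

### A.2 Algorithms for large margins

**Lemma 4 (Stable response).** *Let $(p,q)$ cost at most $kn$, where $k\le n/20$, and let $g$ satisfy (2). Suppose a permutation $p'$ differs from $p$ on $r$ rows and $S(p',g)\ge S(p,g)$. Then $L=S(p,q)-S(p',q)$ satisfies $L\le2rk\le5k^2$.*

*Proof.* Applying (2) twice in each changed row gives $L\le2rk$. By (1), a changed row with $e$ errors under $(p,q)$ loses at least $n-2e$. Hence $L\ge rn-2kn$. Together these give $r\le2kn/(n-2k)\le20k/9$. ∎

**Lemma 5 (Common shift).** *If $T_{p,q}$ differs from $a+b$ in at most $\lambda n$ cells, where $\lambda\le n/4$, there is an integer $s$ such that $p+s$ and $q-s$ each differ from the identity on at most $\lambda$ points.*

*Proof.* Some row has at most $\lambda$ differences, so $q(b)-b$ equals a constant $s$ outside at most $\lambda$ columns. Likewise $p(a)-a=-s'$ outside at most $\lambda$ rows. If $s\ne s'$, at least $(n-\lambda)^2>\lambda n$ cells differ. ∎

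*Proof of Theorem 2(a).*

**Recovery.** For every anchor, compute a best response $p'$ and then a best response to $p'$. Output the best pair found.

Let $(p,q)$ be intended and let $g$ satisfy (2). It suffices to show that $p'=p$ for this anchor. Otherwise Lemma 4 gives $\Delta\le L\le5k^2$. Let $R$ be the set of $r$ changed rows and put $W=\sum_{a\in R}w_q(a,p(a))$. Summing (1) gives $W+(W-L)\le rn$.

The map $a\mapsto a'=p^{-1}(p'(a))$ permutes $R$ without fixed points. Swapping $p(a)$ and $p(a')$ creates a competitor, so
$$\Delta\le w_q(a,p(a))-w_q(a,p'(a))+w_q(a',p(a')).$$
Summing over $R$ gives
$$r\Delta\le L+W\le rn/2+3L/2\le r(n/2+3k).$$
Thus $\Delta\le\min\{5k^2,n/2+3k\}$, contrary to the promise.

**Certification for $\delta>5k^2$.** Rename so that the reference is the identity. For every anchor, compute the best nonidentity response and then a best response to it. Repeat with rows and columns exchanged. Reject if some resulting competitor costs at most $t+5k^2$. This cannot happen if $\Delta\ge\delta$. If $\Delta\le0$, Lemma 4 applied to a competitor of cost at most $t$ shows that it does happen.

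**Certification for $\delta>n+3k$.** Let $W_a$ and $W'_b$ count the correct cells in row $a$ and column $b$. Accept if both of the following hold.

1. Any two rows together have at least $\delta$ correct cells, and so do any two columns.
2. No competitor of cost at most $t$ has $p$ or $q$ equal to the identity or to a cyclic shift by $\pm1$.

Best responses decide the second test. If $\Delta\ge\delta$, both tests pass, the first by considering swaps.

Suppose both pass and a competitor costs at most $t$. By Lemma 5, its maps $p+s$ and $q-s$ move sets $R,C$ of sizes $r,c\le2k$. The image of $p+s$ misses $|s|$ values of $\mathcal V$, so $r\ge|s|$. If $r\le1$, then $p$ is therefore the identity or a cyclic shift by $\pm1$. The same holds for columns, so the second test gives $r,c\ge2$.

In a cell with exactly one moved coordinate, the reference and competitor cannot both be correct. The competitor thus loses at least
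$$\sum_{a\in R}(2W_a-n-c)+\sum_{b\in C}(2W'_b-n-r)-rc\ \ge\ (r+c)(\delta-n)-3rc,$$
where we averaged the first test over pairs. Since $rc\le k(r+c)$, this loss is positive, a contradiction. ∎

### A.3 Frames for the lower bounds

We construct tables with *blank* cells, which match no value, and fill the blanks with label $0$ at the end. Every $T_{p,q}$ has exactly one zero cell. Filling therefore raises the score of a permutation pair by at most one. It changes nothing when $p(0)=q(0)=0$ and cell $(0,0)$ is not blank.

A *line* is a row or a column. A *frame* of width $\kappa\le n/20$ has $\kappa$ *active* rows and $\kappa$ active columns, and has $K(a,b)=a+b$ whenever both lines are inactive. Put $z=n-\kappa$.

Row $a$ casts one *vote* for the integer $u$ for each inactive column $b$ with $K(a,b)=u+b$. Columns vote symmetrically. An inactive line casts all $z$ votes for its own index. We may prescribe the votes of an active line freely, provided they total at most $z$ and the resulting labels are in range. Its unused cells are blank.

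A pair of integer maps is *tame* if each map moves at most $5\kappa$ inactive lines. It is *regular* if every line holds a value for which it votes. Regular pairs need not be injective. They fix the inactive lines, so they cost at most $2\kappa n$. A pair costing more than $3\kappa n$ is *far*, and trails every regular pair by more than $\kappa n$.

**Lemma 6 (Frames).**

*(i) For a permutation pair that is not far, some $(p+s,q-s)$ is tame.*

*(ii) In a tame pair, changing one line from a value with $v$ votes to a value with $v'$ votes raises the score by at least $v'-v-12\kappa$. If $v'>0$, the pair remains tame.*

*(iii) Suppose rows $0$ and $n-1$ are inactive, every line votes, and every nonzero vote count is at least $h>12\kappa$. Then a permutation pair that is neither far nor regular trails some regular pair by at least $h-12\kappa$.*

*Proof.* The identity costs at most $2\kappa n$, so (i) follows from Lemma 5 with $\lambda=5\kappa$.

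For (ii), the number of matches in a line differs from its vote count only through the $\kappa$ active and at most $5\kappa$ moved inactive lines crossing it. An inactive line with $v'>0$ returns to its own index.

For (iii), take the tame pair from (i), which has the same score. Some line holds a value without votes. This is immediate if $s=0$, and otherwise $p+s$ misses $0$ or $n-1$. Move each such line to a value with votes, using (ii). ∎

### A.4 The radius lower bound

We use two published results.

- *Sparsification* (Impagliazzo et al., 2001; Impagliazzo & Paturi, 2001). For every $\eta>0$ there is $B\ge3$ such that a 3-CNF on $N$ variables can be written, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ 3-CNFs on the same variables, each using every variable in at most $B$ clauses.
- *Isolation* (Calabro et al., 2008). If 3-SAT with at most one solution has randomized $O(2^{\eta N})$-time algorithms for every $\eta>0$, then randomized ETH fails.

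*Proof of Theorem 1(b).* Fix $\eta$ and one sparse formula, with $N$ large.

**Grouping.** Put $r=\lfloor(\log_2N)/12\rfloor$ and $d=8^r\le N^{1/4}$. Let $\kappa=\Theta(N/\log N)$ be the least multiple of $d$ that is at least $BN/r$. Distribute the variables among $\kappa$ left groups and the clauses among $\kappa$ right groups, with at most $r$ in each.

A state of a left group assigns its variables. A state of a right group assigns the variables of its clauses and satisfies those clauses. An empty group has one state. Encode each group's states injectively in $\mathbb Z_d$.

Join a left and a right group when they share a variable, and add an alternating Hamiltonian path. The resulting bipartite graph $H$ is connected and has degree at most $D=Br+2$. An edge *accepts* two codes if they represent consistent states. Code assignments accepted by every edge correspond bijectively to satisfying assignments.

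**Classes.** We partition each side into classes of size $d$, with at most one edge between any two classes.

First consider any conflict graph on $\kappa>(2C+1)d$ vertices with degree at most $C$. Start from an arbitrary partition into classes of size $d$. If $v$ has a conflict inside its class, choose $w$ in another class such that neither vertex has a conflict in the other's class. At most $(2C+1)d$ choices are excluded. Swapping $v$ and $w$ reduces the number of internal conflicts, so polynomially many swaps remove them all.

Apply this to left groups, which conflict if they share a neighbor. Then apply it to right groups, which conflict if they have neighbors in one left class. In both cases $C\le dD^2$, and $(2dD^2+1)d=o(\kappa)$. Two edges between the same classes must share their right endpoint, and then also their left endpoint.

**Masks.** Number each class by a bijection $\iota$ onto $\mathbb Z_d$, and give each group $u$ a mask $\rho_u\in\mathbb Z_d$. Sending a classmate $a\ne u$ to $u$ *encodes* the code $\iota(a)-\rho_u$ at $u$. Distinct derangements of a class encode distinct code vectors.

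For a fixed code vector $x$ and uniform masks, the map $u\mapsto\iota^{-1}(x_u+\rho_u)$ is a uniform function on the class. It is a derangement with probability at least $d!/(3d^d)\ge e^{-d}/3$. Greedy covering therefore finds at most $3e^dd\ln d+1\le e^{3d}$ mask vectors such that every $x$ is encoded under one of them. This takes time $d^{O(d)}=2^{o(N)}$.

Taking products over the $2\kappa/d$ classes gives at most $e^{6\kappa}=2^{o(N)}$ global masks. We build tables for each of them.

**Tables.** Put $n=\lceil2^{\eta N}\rceil$. Identify the left groups with active rows $1,\dots,\kappa$, and the right groups with active columns $\kappa,2\kappa,\dots,\kappa^2$. All sums of an active row and an active column are distinct. Each active line casts $h=\lfloor z/d\rfloor$ votes for every member of its class.

Suppose the classes of active lines $a,b$ are joined by an edge $uv$. Set $K(a,b)=u+v$ if $a\ne u$, $b\ne v$, and the edge accepts the codes that $a$ and $b$ encode at $u$ and $v$. Leave all other cells between active lines blank. This defines $K^{\rm rec}$. To obtain $K^{\rm cert}$, also set $K(u,v)=u+v$ for every edge $uv$.

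Regular pairs score between $S_0=z^2+2\kappa h$ and $S_0+\kappa^2$. Since $h-12\kappa>\kappa^2+1$, Lemma 6 shows that every nonregular permutation pair scores below $S_0$, even after filling.

Regular permutation pairs permute within classes and are unaffected by filling. Such a pair matches a label $u+v$ between active lines $a,b$ exactly when $p(a)=u$ and $q(b)=v$. It therefore earns at most one point per edge beyond $S_0$. Call it *perfect* if it earns all of them.

In $K^{\rm rec}$, the perfect pairs are exactly the classwise derangements encoding satisfying assignments. If the formula has one solution, some mask gives a unique optimum, and that optimum reveals the solution.

In $K^{\rm cert}$, the identity is also perfect. A perfect pair fixes both endpoints of each edge or neither. Since $H$ is connected, every other perfect pair encodes a satisfying assignment. Thus the identity has $\Delta\ge1$ for every mask exactly when the formula is unsatisfiable.

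**Running time.** The intended pairs have $t\le2\kappa n$. If $k(n)=\omega(\log n/\log\log n)$, then $k(n)\ge2\kappa$ for large $N$. Also $2^{o(\kappa\log\kappa)}=2^{o(N)}$. Any algorithm excluded by the theorem therefore processes all sparse formulas and masks in time $2^{c\eta N+o(N)}$, with $c$ independent of $\eta$.

For certification, this contradicts ETH. For recovery, stop each call at its time bound and check the decoded assignment. A uniquely satisfiable formula has a uniquely satisfiable sparse disjunct, so isolation contradicts randomized ETH. ∎

### A.5 The recovery threshold

Given a 3-CNF with $M$ nonempty clauses, form the graph $G$ of Feige et al. (1996). It has one vertex for each satisfying assignment to the variables of each clause, and edges between inconsistent assignments. It has $N$ vertices, with $M\le N\le7M$, and independence number $\alpha\le M$. After unused variables are discarded, independent sets of size $M$ correspond bijectively to satisfying assignments.

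**Parameters.** Decreasing $\varepsilon$ strengthens the theorem, so assume it is rational. For a sufficiently large constant $N_0=N_0(\varepsilon)$, put
$$n=(N+N_0)^{\lceil4/\varepsilon\rceil},\quad k_0=\min\{k,n^{3/4}\},\quad m=4\Big\lfloor\frac{\varepsilon k_0}{200N}\Big\rfloor,\quad\gamma=N(m+1).$$
Since $k_0\ge n^\varepsilon\ge(N+N_0)^4$,
$$m^2/4-1\ \ge\ k_0^2/n^\varepsilon\ \ge\ \min\{k^2/n^\varepsilon,n\}.\tag{3}$$
Both frames below have $\gamma\le\kappa\le12\gamma/\varepsilon\le k_0/2$. Hence $\kappa\le n^{3/4}$, and regular pairs cost at most $kn$.

**Gadget.** Give each vertex $v$ an interval of $m+1$ active rows and an interval of $m+1$ active columns, disjoint from those of other vertices. The first $m$ lines of an interval form its *core*. Write $a^+$ for the cyclic successor of $a$ in its interval, so that $a^+=a+1$ on the core.

Each line $a$ casts $h$ votes for $a$. For $a^+$, a core line of $v$ casts $h-m(\deg v+\frac14)\ge h-\gamma$ votes, and the last line casts $h$. Between the row core of $u$ and the column core of $v$, set
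$$K(a,b)=\begin{cases}a+b+2&\text{if }u=v,\\a+b+1&\text{if }uv\in E(G).\end{cases}$$
All other cells between active lines are blank.

Suppose every gadget line $a$ holds $a$ or $a^+$. Let $x_v,y_v$ be the fractions of the row and column cores of $v$ that hold successors. A block with $u=v$ has $m^2x_vy_v$ matches, and an edge block has $m^2(x_u+y_v-2x_uy_v)$. These matches and the gadget lines' votes for their values total $2\gamma h+m^2F(x,y)$, where
$$F(x,y)=\sum_v\Big(x_vy_v-\frac{x_v+y_v}{4}\Big)-2\sum_{(u,v):\,uv\in E(G)}x_uy_v.$$
The last sum is over ordered pairs.

**Lemma 7 (Gadget value).** *On $[0,1]^{2N}$ we have $F\le\alpha/2$. A Boolean point attains this value exactly when $x=y$ indicates a maximum independent set. Every other Boolean point loses at least $1/4$.*

*Proof.* At a Boolean point, let $I=\{v:x_v=y_v=1\}$ and $J=\{v:x_v\ne y_v\}$. If $I$ spans $e$ edges, then $F\le|I|/2-|J|/4-4e$ and $|I|\le\alpha+e$. This gives the bound and its equality case, and $4F$ is an integer. A multilinear function attains its maximum on a cube at a vertex. ∎

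*Proof of Theorem 2(b).* Let the formula have exactly one solution. Make only the gadget lines active, avoiding indices $0$ and $n-1$, and take $h=\lfloor z/2\rfloor$.

A regular permutation either fixes an interval or rotates all of it, so it gives a Boolean point. By Lemma 7, the pair encoding the solution beats every other regular permutation pair by at least $m^2/4$. No regular pair beats it, including noninjective ones. Lemma 6(iii), with vote counts at least $h-\kappa$, handles the remaining pairs that are not far. After filling,
$$\Delta\ge\min\{m^2/4,\ h-13\kappa\}-1\ge\min\{k^2/n^\varepsilon,\ (1/2-\varepsilon)n\}.$$
Recovery therefore finds the solution of every uniquely satisfiable 3-CNF. Doing so in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986). ∎

### A.6 The certification threshold

*Proof of Theorem 2(c).* Keep the graph and parameters of A.5. Put $\theta=\varepsilon/5$ and $\kappa=2\lceil\gamma/\theta\rceil$.

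**Construction.** For $0\le j<\kappa$, make row $j$ and column $n-1-j$ active, and say that they have *depth* $j$. Place the gadget at depths at least $\kappa/2$, with $h=\lfloor n/5\rfloor$. Call the other active lines *plain*.

At depth $j$, the row has *outer value* $n+\kappa-1-j$ and the column has outer value $j-\kappa$. Let $(f^\circ,g^\circ)$ give active lines their outer values and fix inactive lines. Its images are $\mathcal V+\kappa$ and $\mathcal V-\kappa$. The reference is the permutation pair $(f^\circ-\kappa,g^\circ+\kappa)$.

Every active line casts $h^\circ=\lfloor(1/2-\theta)n\rfloor$ votes for its outer value. Each plain line $i$ also casts $h^\circ+e_i$ votes for its own index, where $0\le e_i\le\theta n$. Each line uses at most $z$ votes, and all labels lie in $\{0,\dots,2n-2\}$.

The reference scores $S^\circ=z^2+2\kappa h^\circ+c^\circ$. Here $c^\circ\le\gamma^2$ counts its matches between gadget lines and does not depend on the $e_i$. Choose integers $e_i$ with
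$$\sum_i e_i=2\gamma(h^\circ-h)+c^\circ-m^2M/2+1.$$
This is possible. The right side lies in $[0,\gamma n]$, because $m^2M\le\gamma^2=o(\gamma n)$, and there are at least $2\gamma/\theta$ plain lines.

Call a pair *inner* if each gadget line $a$ holds $a$ or $a^+$ and every other line holds its own index. An inner pair scores
$$S^\circ+1+m^2\big(F(x,y)-M/2\big).\tag{4}$$

**Satisfiable formulas.** Some inner permutation pair scores $S^\circ+1$. After filling, $\Delta\le0$.

**Unsatisfiable formulas.** Now $\alpha\le M-1$, so every inner pair scores at most $S^\circ+1-m^2/2$. Far competitors lose more than $\kappa n$. Any other competitor has a tame form $(f,g)=(p+s,q-s)$, with images $\mathcal V+s$ and $\mathcal V-s$. On either side, the index of depth $j$ is available only if $j\ge s$. The outer value of depth $j$ is available only if $j\ge\kappa-s$. We move lines one at a time, using Lemma 6(ii).

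*Case 1: $s\le\kappa/2$.* Put $s_+=\max\{s,0\}$. On each side, at most $s_+$ lines hold their outer values. The $s_+$ lines of depth below $s$ are plain and hold values without votes.

Move to its own index every line that holds its outer value or a value without votes. The result is inner. Each of those $s_+$ plain lines gains at least $h^\circ-12\kappa$. Each line leaving its outer value loses at most $h^\circ-h+12\kappa$. All other moves gain. Since $h\ge24\kappa$, the total gain is nonnegative, and
$$S(p,q)\le S^\circ+1-m^2/2.$$

*Case 2: $s>\kappa/2$.* Move every line to its value under $(f^\circ,g^\circ)$. A line leaving a value without votes gains at least $h^\circ-12\kappa$. Any other moved line leaves an active index and loses at most $\theta n+12\kappa$.

- If $s<\kappa$, put $\mu=\kappa-s\ge1$. On each side only $\mu$ active indices are available, so at most $\mu$ moves lose. The $\mu$ lines of depth below $\mu$ are plain and hold values without votes.
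- If $s=\kappa$, no active index is available. The two distinct pairs have the same images, so at least two lines move.
- If $s>\kappa$, no active index is available. The inactive row $\kappa$ and the inactive column $n-1-\kappa$ both move.

In every subcase the total gain is at least $2(h^\circ-\theta n-24\kappa)$.

Combining the cases, filling the blanks and using (3), we obtain
$$\Delta\ge\min\{m^2/2-1,\ (1-4\theta)n-48\kappa-2\}-1\ge\min\{k^2/n^\varepsilon,\ (1-\varepsilon)n\}.$$
This is a polynomial-time reduction from unsatisfiability. ∎

### A.7 Name-blind learners

*Proof of Corollary 3.* Let $K$ be a recovery instance with hidden pair $(p^\star,q^\star)$. The renamed table
$$K'(u,v)=K\big((p^\star)^{-1}(u),(q^\star)^{-1}(v)\big)$$
has the same $t$ and $\Delta$ relative to $u+v$. A name-blind learner that succeeds on $K'$ outputs $T_{p^\star,q^\star}$ on $K$ with the same probability. The row and column minima of this table are $p^\star$ and $q^\star$. The training examples do not depend on the hidden pair and can be generated in polynomial time. The learner would therefore solve $\mathrm{Recover}(k,\delta)$. ∎
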